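\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\eqdef}{\stackrel{\Delta}{=}}

\title{Path Equilibria from Undominated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Consider a finite arc-labelled digraph in which every node chooses an outgoing arc and judges the resulting path by its sequence of labels. Le Roux proved that an equilibrium exists whenever the preference over sequences is included in a subcontinuous E-prefix strict weak order. This paper gives a half-page proof of that theorem: with respect to such an order, any strategy that is not Pareto-dominated is an equilibrium. The paper also gives a short proof of Le Roux's necessary condition for equilibrium existence in every graph, in a stronger form: the preference must be included in an E-prefix strict weak order. The two conditions then differ by subcontinuity only.
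\end{abstract}

\section{Introduction}

This paper is about the path equilibria introduced by Le Roux~\cite{LR07}. They are defined on \emph{dalographs}, \textit{i.e.} finite arc-labelled digraphs without dead ends. A \emph{strategy} selects one outgoing arc per node, so it yields a sequence of labels at each node. It is an \emph{equilibrium} if no node can obtain a preferred sequence from another strategy. The main theorem of~\cite{LR07} says that every dalograph has an equilibrium, provided that the preference is included in a strict weak order with two properties, named E-prefix and subcontinuity. It comes with a necessary condition. The purpose of this paper is to prove both results in a simpler way and from the definitions alone.

\subsection{Contribution}

The existence proof in~\cite[Section~4.1]{LR07} first builds a path that is maximal at each of its nodes. This takes a recursively defined seeking-forward function, a dedicated induction principle, several auxiliary properties of paths and of relations, and a series of lemmas connecting them. An induction on the number of arcs then turns such paths into an equilibrium. The proof given here needs none of these ingredients. It goes as follows.
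\begin{itemize}
\item Take a strategy $s$ that is not Pareto-dominated, and let $B$ be the set of the nodes that strictly prefer some fixed rival strategy $t$.
\item If $t$ never leaves $B$, switch all of $B$ to $t$. If $t$ leaves $B$ at some node, switch this node alone.
\item The switched nodes gain and no node loses, so $B$ must be empty.
\end{itemize}

Improving a strategy by switching arcs is an idea of Howard~\cite{Howard60}. The closest use of it that is known to me is by Kozachinskiy~\cite[Section~7]{Koz23}, for continuous prefix-monotone payoffs. Here no continuity is assumed, and single switches may get stuck. The point of the proof is that the rival strategy then supplies a collective switch.

The two properties of the order have counterparts among the conditions defining the fairly mixing payoffs of Gimbert and Zielonka~\cite{GZ04}. That work, as well as~\cite{GZ05} and, for $\omega$-regular objectives, \cite{NP26}, compares positional strategies with \emph{all} plays. This needs a further condition on the interleaving of cycles, which the theorem of~\cite{LR07} does not assume (see the end of Section~\ref{sect:ex}). I know of no earlier proof of that theorem other than the original one.

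The necessary condition is obtained in~\cite[Sections~5 and~6]{LR07} through a theory of closures of relations, with graph constructions for each closure. This paper uses one maximal preference and one graph construction instead. The outcome is stronger: a preference that guarantees equilibrium existence is included in an E-prefix strict weak order. Saturating a structure and adding choice nodes in order to extract a linear order is a technique borrowed from Ohlmann~\cite{Ohl23}. Unlike the existence proof, this part invokes the axiom of choice. The intermediate statements of~\cite{LR07} about closures are neither used nor reproved.

\subsection{Contents}

Sections~\ref{sect:dalo} and~\ref{sect:br} recall the definitions of~\cite{LR07}. Section~\ref{sect:ex} proves the existence theorem and does not depend on what follows it. Section~\ref{sect:nc} proves the necessary condition. Section~\ref{sect:syn} derives the synthesis theorem of~\cite{LR07} and its corollary on total orders, and settles an example that was left open there.

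\subsection{Conventions}

A set of labels is fixed throughout. A \emph{word} is a finite sequence of labels, and a \emph{sequence} is an ultimately periodic infinite sequence of labels. The letters $a,b$ denote labels, $u,v,w$ denote words, and $\alpha,\beta,\gamma$ denote sequences. Free variables in formulae are universally quantified. For a binary relation $\prec$, the following notations are used.
\[
\alpha\preceq\beta\ \eqdef\ \beta\not\prec\alpha
\qquad\qquad
\alpha\,\sharp\,\beta\ \eqdef\ \alpha\not\prec\beta\,\wedge\,\beta\not\prec\alpha
\]

\section{Dalographs and Equilibria}\label{sect:dalo}

This section defines the graphs, their strategies, and their equilibria.

\begin{definition}[Dalograph, strategy]
A dalograph is a finite digraph, loops allowed, in which each arc carries a label and each node has an outgoing arc. A strategy is a function $s$ from nodes to nodes such that $(o,s(o))$ is an arc for every node $o$.
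\end{definition}

Following a strategy from a node eventually leads to a cycle, so the labels that are read form an ultimately periodic sequence.

\begin{definition}[Induced and eligible sequences]
The path induced by $s$ from $o$ is $o,s(o),s(s(o)),\dots$, and $s[o]$ denotes its sequence of labels. A sequence is eligible at $o$ if it equals $t[o]$ for some strategy $t$.
\end{definition}

In~\cite{LR07}, a path runs through distinct nodes until one node is repeated, and then repeats the resulting cycle forever. These are exactly the paths induced by strategies: such a path gives a single successor to each of its nodes, and the other nodes may choose arbitrarily. So the notion below is the global equilibrium of~\cite{LR07}.

\begin{definition}[Preference, equilibrium]
A preference is a binary relation $\prec$ over sequences. A strategy $s$ is a $\prec$-equilibrium if $s[o]\not\prec t[o]$ for all nodes $o$ and all strategies $t$.
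\end{definition}

An equilibrium for a preference is thus an equilibrium for all of its subrelations.

\section{Binary Relations}\label{sect:br}

This section states the three properties that make up the sufficient condition, and rewrites them in terms of $\preceq$.

\begin{definition}[Strict weak order, E-prefix, subcontinuity]
A preference $\prec$ is a strict weak order if it is asymmetric and $\not\prec$ is transitive. It is E-prefix, resp. subcontinuous, if it satisfies the first, resp. second, formula below.
\[
\begin{array}{c@{\qquad}l}
u\alpha\prec u\beta\ \Rightarrow\ \alpha\prec\beta & \\[2pt]
\alpha\prec u\alpha\ \Rightarrow\ u^\omega\not\prec\alpha & \mbox{for non-empty } u
\end{array}
\]
\end{definition}

For a strict weak order, $\preceq$ is a total preorder and $\prec$ is its strict part. In particular, a chain of comparisons by $\preceq$ and $\prec$ with at least one $\prec$ yields a strict comparison between its ends. The E-prefix property (by contraposition) and subcontinuity read as follows.
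\begin{align}
\alpha\preceq\beta\ &\Rightarrow\ u\alpha\preceq u\beta \tag{E}\label{E}\\
\alpha\prec u\alpha\ &\Rightarrow\ \alpha\preceq u^\omega \tag{S}\label{S}
\end{align}

\section{Equilibrium Existence}\label{sect:ex}

This section proves the main theorem of~\cite{LR07} and comments on the proof.

\subsection{The Proof}

The theorem is stated with its original hypotheses.

\begin{theorem}\label{thm:ex}
Let $\prec$ be a preference that is included in a subcontinuous E-prefix strict weak order. Then every dalograph has a $\prec$-equilibrium.
\end{theorem}

\begin{proof}
Equilibria pass to subrelations, so assume that $\prec$ is itself such an order. Say that a strategy $r$ \emph{dominates} a strategy $s$ if $s[o]\preceq r[o]$ at every node and $s[o]\prec r[o]$ at some node. Domination is transitive and irreflexive, and there are finitely many strategies, so some strategy $s$ is undominated.

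Assume that $s$ is not an equilibrium. Then for some strategy $t$ the set
\[
B\ \eqdef\ \{o\mid s[o]\prec t[o]\}
\]
is non-empty. It suffices to find a non-empty set $X$ of nodes such that the strategy $r$ that agrees with $t$ on $X$ and with $s$ elsewhere satisfies
\begin{equation}\label{eq:gain}
s[o]\prec r[o]\quad\mbox{for all } o\in X.
\end{equation}
Indeed, from any node $p$, the strategies $s$ and $r$ follow the same arcs until they meet $X$. If they never do, then $s[p]=r[p]$. If they first meet $X$ at $o$ after reading a word $w$, then $s[p]=w\,s[o]\preceq w\,r[o]=r[p]$ by~\eqref{E}. So $r$ dominates $s$, which is a contradiction.

\emph{First case: $t(o)\in B$ for all $o\in B$.} Take $X=B$. The path induced by $t$ from a node $o\in B$ stays in $B$, so $r[o]=t[o]$, and~\eqref{eq:gain} holds.

\emph{Second case: $o\in B$ and $o'=t(o)\notin B$ for some $o$.} Take $X=\{o\}$, and let $a$ be the label of the arc $(o,o')$. Since $t[o']\preceq s[o']$, formula~\eqref{E} gives
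\[
s[o]\ \prec\ t[o]\ =\ a\,t[o']\ \preceq\ a\,s[o'].
\]
If the path induced by $s$ from $o'$ avoids $o$, then $r[o]=a\,s[o']$, and~\eqref{eq:gain} holds. Otherwise, let $v$ be the word that this path reads before it first reaches $o$, and let $u=av$. Then $a\,s[o']=u\,s[o]$ and $r[o]=u^\omega$. So $s[o]\prec u\,s[o]$, hence $s[o]\preceq u^\omega$ by~\eqref{S}. By~\eqref{E} again,
\[
s[o]\ \prec\ u\,s[o]\ \preceq\ u\,u^\omega\ =\ r[o],
\]
and~\eqref{eq:gain} holds. \qed
\end{proof}

\subsection{Comments}

The proof shows a little more than existence. With respect to a subcontinuous E-prefix strict weak order, the equilibria are exactly the undominated strategies, and repeating the above switches from any strategy leads to an equilibrium.

The theorem compares a strategy with other strategies only, and it cannot do better. Let $\alpha\prec\beta$ mean that two given distinct labels $a$ and $b$ both occur infinitely often in $\beta$, but not both in $\alpha$. This strict weak order ignores prefixes, so it is E-prefix and subcontinuous. Consider a dalograph made of an $a$-labelled cycle and a $b$-labelled cycle that share one node. Alternating between the two cycles is strictly better than any strategy. So Theorem~\ref{thm:ex} covers preferences for which positional strategies are not optimal among all plays.

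\section{Necessary Condition}\label{sect:nc}

Call a preference \emph{safe} if every dalograph has an equilibrium for it. This section shows that a safe preference is included in an E-prefix strict weak order. Subsection~\ref{subsect:max} derives an acyclic relation from a maximal safe preference, and Subsection~\ref{subsect:order} builds the order from this relation.

Two classical facts are used. By Zorn's lemma, a non-empty partially ordered set whose non-empty chains have upper bounds has a maximal element. By Szpilrajn's theorem~\cite{Szp30}, applied to the transitive closure, a relation without cycles (loops included) is contained in a strict total order.

\subsection{Maximal Safe Preferences}\label{subsect:max}

Every sequence $\alpha=uv^\omega$ is induced from the first node of a \emph{lasso}, \textit{i.e.} a chain of arcs reading $u$ followed by a cycle reading $v$. A lasso has only one strategy, so safe preferences are irreflexive.

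The first lemma says that when a safe preference is maximal, each missing pair is missing because of some dalograph.

\begin{lemma}\label{lem:max}
Every safe preference is included in a maximal safe preference. If $\prec$ is maximal safe and $\alpha\not\prec\beta$, there is a dalograph $g(\alpha,\beta)$ in which every $\prec$-equilibrium induces $\alpha$ at some node where $\beta$ is eligible.
\end{lemma}

\begin{proof}
Only finitely many sequences are eligible in a given dalograph. On these sequences, the union of a non-empty chain of safe preferences coincides with a member of the chain. So the union is safe, and Zorn's lemma gives the first claim.

For the second claim, add the pair $(\alpha,\beta)$ to $\prec$. By maximality, some dalograph $g(\alpha,\beta)$ has no equilibrium for the enlarged preference. A $\prec$-equilibrium of this dalograph can fail only because of the new pair. \qed
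\end{proof}

The second lemma puts these dalographs side by side and lets new nodes choose between them. It involves the relation $\lhd$ defined below. Note that every sequence can be written $b\gamma$ in exactly one way.
\[
\alpha\lhd b\gamma\quad\eqdef\quad\exists\beta,\ \gamma\not\prec\beta\ \wedge\ \alpha\prec b\beta
\]

\begin{lemma}\label{lem:acyclic}
If $\prec$ is a maximal safe preference, then $\lhd$ has no cycle.
\end{lemma}

\begin{proof}
Assume that $a_1\gamma_1\lhd\dots\lhd a_n\gamma_n\lhd a_1\gamma_1$ with $n\geq 1$, and read indices modulo $n$. By definition, there are sequences $\beta_i$ such that for all $i$,
\[
\gamma_i\not\prec\beta_i\qquad\mbox{and}\qquad a_i\gamma_i\prec a_{i+1}\beta_{i+1}.
\]
Take disjoint copies $g_i$ of the dalographs $g(\gamma_i,\beta_i)$. For each tuple $(o_1,\dots,o_n)$ with $o_i$ in $g_i$, add a new node that has, for each $i$, an arc to $o_i$ labelled $a_i$.

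Let $s$ be a $\prec$-equilibrium of the resulting dalograph. No arc leaves $g_i$, so $s$ restricts to an equilibrium of $g_i$. By Lemma~\ref{lem:max}, $g_i$ has a node $o_i$ where $s[o_i]=\gamma_i$ and $\beta_i$ is eligible. Consider the new node for this tuple $(o_1,\dots,o_n)$. There, $s$ induces $a_i\gamma_i$ for some $i$, while $a_{i+1}\beta_{i+1}$ is eligible. This is a contradiction. \qed
\end{proof}

\subsection{The Order}\label{subsect:order}

The next theorem assigns to each sequence an upward closed subset of a total order, and compares sequences through these subsets.

\begin{theorem}\label{thm:nc}
If every dalograph has a $\prec$-equilibrium, then $\prec$ is included in an E-prefix strict weak order.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:max}, assume that $\prec$ is maximal safe. By Lemma~\ref{lem:acyclic}, $\lhd$ is contained in a strict total order $<$ over sequences. Define sets of sequences by induction on $k$ as follows.
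\[
U_0(\beta)\eqdef\{\beta\}\qquad\qquad
U_{k+1}(b\beta)\eqdef\{\alpha\mid\exists\gamma\in U_k(\beta),\ b\gamma\leq\alpha\}
\]
Let $U(\beta)$ be the union of the $U_k(\beta)$. Since $U_0(b\beta)\subseteq U_1(b\beta)$,
\begin{equation}\label{eq:U}
U(b\beta)=\{\alpha\mid\exists\gamma\in U(\beta),\ b\gamma\leq\alpha\}.
\end{equation}
So the sets $U(\beta)$ are upward closed for $<$, and any two of them are comparable by inclusion. Therefore the formula
\[
\alpha\prec'\beta\quad\eqdef\quad U(\alpha)\not\subseteq U(\beta)
\]
defines a strict weak order. By~\eqref{eq:U}, $U(\alpha)\subseteq U(\beta)$ implies $U(b\alpha)\subseteq U(b\beta)$. By iteration and contraposition, $\prec'$ is E-prefix.

It remains to show that $\prec$ is included in $\prec'$. First, $\alpha\in U_k(\beta)$ implies $\alpha\not\prec\beta$, by induction on $k$. For $k=0$ this is irreflexivity. Let $\alpha\in U_{k+1}(b\beta)$, so that $b\gamma\leq\alpha$ for some $\gamma\in U_k(\beta)$. By induction hypothesis $\gamma\not\prec\beta$. So $\alpha\prec b\beta$ would imply $\alpha\lhd b\gamma$, hence $\alpha<b\gamma$, which is false.

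Now assume that $\alpha\prec\beta$. Then $\alpha\notin U(\beta)$ by the above, whereas $\alpha\in U(\alpha)$. So $\alpha\prec'\beta$. \qed
\end{proof}

\section{Sufficient Condition and Necessary Condition}\label{sect:syn}

This section restates the two theorems in the form used in~\cite[Section~7.1]{LR07}, deals with total orders, and applies the necessary condition to an example.

\subsection{Synthesis}

The necessary condition of~\cite{LR07} refers to two more properties.

\begin{definition}[A-transitivity, gen-E-prefix]
A preference $\prec$ is A-transitive if $\alpha\prec\beta$ and $u\beta\prec\gamma$ imply $u\alpha\prec\gamma$. It is gen-E-prefix if
\[
(\forall u\in W,\ \exists v\in W,\ u\alpha\prec v\beta)\ \Rightarrow\ \alpha\prec\beta
\]
for every non-empty finite set $W$ of non-empty words, at most one of which has length one.
\end{definition}

The synthesis theorem of~\cite{LR07} is the statement below without item~4.

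\begin{theorem}\label{thm:syn}
For every preference $\prec$, the following propositions satisfy $1\Leftrightarrow 2\Rightarrow 3\Rightarrow 4\Rightarrow 5$.
\begin{enumerate}
\item $\prec$ is included in a subcontinuous E-prefix strict weak order.
\item $\prec$ is included in a subcontinuous, E-prefix, transitive, and irreflexive preference whose relation $\sharp$ is transitive.
\item Every dalograph has a $\prec$-equilibrium.
\item $\prec$ is included in an E-prefix strict weak order.
\item $\prec$ is included in an E-prefix, gen-E-prefix, transitive, A-transitive, and irreflexive preference.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:ex} and~\ref{thm:nc} give $1\Rightarrow 3\Rightarrow 4$. In the rest of the proof, $\prec$ denotes the larger preference.

The equivalence $1\Leftrightarrow 2$ is a standard fact about strict weak orders. The strict part of a total preorder is transitive and irreflexive, and its relation $\sharp$ is the associated equivalence. Conversely, a transitive irreflexive relation is asymmetric. Assume that $\alpha\not\prec\beta$ and $\beta\not\prec\gamma$, but $\alpha\prec\gamma$. Transitivity excludes both $\beta\prec\alpha$ and $\gamma\prec\beta$. So $\alpha\,\sharp\,\beta$ and $\beta\,\sharp\,\gamma$, hence $\alpha\,\sharp\,\gamma$, a contradiction.

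For $4\Rightarrow 5$, consider an E-prefix strict weak order, which is transitive and irreflexive. If $\alpha\prec\beta$ and $u\beta\prec\gamma$, then $u\alpha\preceq u\beta\prec\gamma$ by~\eqref{E}, so it is A-transitive. Now assume that $\alpha\not\prec\beta$, and choose $u\in W$ with $u\alpha$ greatest for $\preceq$. Then $v\beta\preceq v\alpha\preceq u\alpha$ for all $v\in W$, so the order is gen-E-prefix. \qed
\end{proof}

For total orders the characterisation of~\cite{LR07} follows. The dalograph in the proof is the one used there.

\begin{corollary}
A strict total order is safe iff it is E-prefix and subcontinuous.
\end{corollary}

\begin{proof}
Right-to-left is Theorem~\ref{thm:ex}. Conversely, a strict total order equals any asymmetric relation containing it, so a safe one is E-prefix by Theorem~\ref{thm:nc}. Assume that $u^\omega\prec\alpha\prec u\alpha$ with $u$ non-empty. Join two nodes by a chain of arcs reading $u$ in each direction, and give each of the two nodes an exit to a separate lasso, so that exiting reads $\alpha$. Both $\alpha$ and $u\alpha$ are eligible at both nodes. A node that exits obtains $\alpha\prec u\alpha$. If neither exits, both obtain $u^\omega\prec\alpha$. So there is no equilibrium. \qed
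\end{proof}

\subsection{Example}

The conclusion of~\cite{LR07} asks whether a preference with the following comparisons, over four labels $a,b,c,d$, guarantees equilibrium existence.
\[
a^\omega\prec cb^\omega\prec da^\omega\qquad\qquad db^\omega\prec ca^\omega\prec b^\omega
\]
It is shown there that no E-prefix total order contains these comparisons. The same computation works for an E-prefix strict weak order. By~\eqref{E}, each of the two possible cases yields a cycle.
\[
\begin{array}{l@{\quad\Rightarrow\quad}l}
a^\omega\preceq b^\omega & cb^\omega\prec da^\omega\preceq db^\omega\prec ca^\omega\preceq cb^\omega\\[2pt]
b^\omega\preceq a^\omega & cb^\omega\preceq ca^\omega\prec b^\omega\preceq a^\omega\prec cb^\omega
\end{array}
\]
By Theorem~\ref{thm:nc}, some dalograph has no equilibrium for this preference.

\section{Conclusion}

For a subcontinuous E-prefix strict weak order, equilibrium existence comes down to the finiteness of the set of strategies and one case distinction on a rival strategy. Conversely, a preference that guarantees equilibrium existence in every dalograph is included in an E-prefix strict weak order. Subcontinuity is thus the only difference left between the sufficient condition and the necessary condition. This paper does not decide whether the sufficient condition is necessary for preferences that are not total orders.

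\end{document}
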